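# Quantized Boosting of Stumps without Refitting Can Need Linearly Many Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit gradients speed up the training of Gradient Boosting Decision Trees (GBDT). Shi et al. found that 2 or 3 bits with unbiased stochastic rounding usually suffice, and bounded the error in each split gain. We ask *how many bits are needed for a guarantee on the training loss*. We give nearly tight worst-case answers for the square loss and two-leaf trees, with $N$ samples and $J$ binary features.

(1) Without leaf-value refitting, $\Omega(N)$ bits are necessary and $O(N\log N)$ are sufficient to keep the loss bounded. For every $B$, there are $O(B)$ samples on which the expected loss of $B$-bit training grows exponentially at every learning rate below $c/B$, for an absolute constant $c$. With $O(B^3)$ samples this holds at every rate up to $1/2$. These examples have exponentially many features.

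(2) Under weak learnability with a constant edge, and for $N^3\le J\le 2^N$, the threshold for guaranteed progress is $\frac12\log_2(N\ln J)\pm O(\log\log N)$ bits, with or without refitting.

(3) Without refitting, and with random tie-breaking, a bounded, monotone, unbiased, max-scaled coordinatewise quantizer diverges on some dataset at all small learning rates if and only if its error is asymmetric. Every such quantizer with finitely many levels is asymmetric.

## 1 Introduction

GBDT [2] is among the most widely used methods for tabular data, and most of its training time goes into summing gradients. Shi et al. [1] showed that these sums can be computed from integers of very few bits. They scale the gradients by their largest magnitude and round them stochastically. The rounded gradients select the splits. They also determine the leaf values, unless those are refitted with exact gradients. In LightGBM, refitting is an option that is off by default [3].

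The theory behind this method rests on unbiasedness, which makes the gain of a fixed split concentrate near its true value. Training, however, uses the split that looks best after rounding, and it repeats this choice many times. The existing bound leaves open what happens to the loss.

In this paper, we show that without refitting the loss can grow exponentially at every bitwidth. Rounding errors have mean zero but are skewed, and greedy selection turns the skew into a drift. A smaller learning rate does not remove the drift. The number of bits needed to rule it out is linear in the number of samples, up to a logarithmic factor.

We then examine two remedies. The weak-learnability assumption of [1] brings the requirement down to about $\frac12\log_2N$ bits for polynomially many features. In the worst case it goes no lower, even with refitting. The other remedy is a better quantizer, which [1] suggests as future work. Within a broad class of unbiased rules we identify exactly those that can diverge, and they include every rule with finitely many levels.

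All results concern the square loss and two-leaf trees (stumps). The divergence examples for the two remedies use uniformly random tie-breaking and sufficiently small learning rates.

## 2 Related Work

The closest result is [1, Theorem 5.3]. It assumes refitting and weak learnability, and bounds the error in the gain of a given split. Our examples do not contradict it. They determine how far it can be extended to a guarantee on the loss. The experiments in [1] already show that refitting helps regression and ranking. Earlier, BitBoost [4] quantized gradients deterministically, and Nock and Williamson [5] quantized sample weights. Unbiased quantization is well understood for SGD [6], where information-theoretic lower bounds are also available [7]. An SGD update is linear in the quantized gradient and therefore stays unbiased. The update studied here is not linear.

Several analyses of randomized boosting remove the dependence between tree structure and leaf values. Boulevard [8] assumes that the two are isolated, and SGLB [9] injects independent noise into each. Our results show what this dependence can cost.

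We use several known ideas. The step from weak learnability to a lower bound on the best gain is from [1]. Our general upper bound estimates the minimal cosine angle of Lu and Mazumder [10]. Exponential ill-conditioning of zero-one systems is classical; see Alon and Vu [11]. We control trajectories by exponential drift in the manner of Hajek [12]. For subtractive dithering, see Gray and Stockham [13].

## 3 Preliminaries of Quantized Boosting

A dataset has labels $y\in\mathbb R^N$ and $J$ binary features. We identify each feature with a *split*, a nonempty proper subset $S\subset[N]$. Predictions $\hat y$ start at zero. The gradient is $g=\hat y-y$ and the loss is $\frac12\|g\|^2$, so choosing the labels amounts to choosing the initial gradient $g^0$. We write $g(S)=\sum_{i\in S}g_i$ and $\bar g=g([N])/N$. Unmarked norms are Euclidean.

A *rule* is a function $\varphi(x,U)$ of $x\in[-1,1]$ and a random variable $U$. It is nondecreasing in $x$, satisfies $|\varphi|\le H$ for some $H$, and has $\mathbb E\varphi(x,U)=x$. Each iteration draws fresh independent copies $U_i$ and computes
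$$q_i=\|g\|_\infty\,\varphi(g_i/\|g\|_\infty,U_i),\qquad \xi=q-g.$$
The $B$-bit stochastic rounding of [1] is the rule $\varphi(x,U)=\lfloor Qx+U\rfloor/Q$, where $Q=2^{B-1}-1$ and $U$ is uniform on $[0,1)$. Its grid has width $\delta=\|g\|_\infty/Q$.

Let $P_S$ be the orthogonal projection that averages over $S$ and over its complement, and let $\pi_S=|S|/N$. Then
$$P_Sq=\bar q\mathbf 1+d_S(\mathbf 1_S-\pi_S\mathbf 1),\qquad d_S=\frac{W_S}{N\pi_S(1-\pi_S)},\qquad W_S=q(S)-\pi_Sq([N]).\tag{1}$$
The algorithm chooses a split maximizing the *score* $W_S^2/(N\pi_S(1-\pi_S))$, which is twice the split gain. Equivalently, it maximizes $\|P_Sq\|$. With learning rate $\eta\in(0,1]$, the next gradient is
$$g'=g-\eta P_Sq\quad\text{(no refitting)},\qquad g'=g-\eta P_Sg\quad\text{(refitting)}.$$
With refitting, or with exact gradients, the loss never increases.

## 4 Hard Datasets for Quantized Training

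### 4.1 Framework for Divergence

We first give the intuition. Suppose a direction has negative inner product with $\mathbf 1_S-\pi_S\mathbf 1$ for every split $S$. By (1), each iteration with $d_S>0$ moves the centered gradient further in that direction. Exact training would eventually produce $d_S<0$ and move back.

Rounding can prevent this. A small positive gradient rounds to $\delta$ rarely and to zero otherwise. A split that collects the rounded-up samples has a large positive $W_S$, while no split has a comparably negative one. Since $\delta$ is proportional to $\|g\|_\infty$, this effect grows along with the gradient.

### 4.2 A Dataset of Linear Size

To defeat $B$ bits, we must hide a gradient of size about $2^B\delta$ from every split. Let $L$ be a large absolute integer constant, and put
$$\alpha=\tfrac1{100},\qquad n=\max(B,L),\qquad \Lambda\in\{1,Ln\},\qquad m=L^4(n+\Lambda^2).$$
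The dataset has three parts:

- a set $E$ of $m$ *free samples*;
- *heavy cells* $C_1,\dots,C_{100}$, each with $F=L\Lambda m$ samples;
- a *payload* $V$, equipped with a family $\mathcal T$ of subsets.

The splits are all sets $E'\cup C_c\cup T$ with $E'\subseteq E$, $c\in[100]$ and $T\in\mathcal T$.

If $Q\le n$, the payload is a single sample, $\mathcal T=\{\emptyset\}$, and we put $v=1$.

If $Q>n$, the payload is a *ladder* of classes $(j,+)$ and $(j,-)$ for $0\le j\le n$, each with 500 samples. In the space indexed by classes, define
$$f_j=e_{j,+}-e_{j,-},\qquad v=\sum_{j=0}^n2^{j-n}f_j,$$
$$\mathcal B=\{2f_j-f_{j+1}:0\le j<n\}\cup\{e_{j,+}+e_{j,-}:0\le j\le n\}.$$
A set $T$ belongs to $\mathcal T$ when its vector of class counts has the form
$$k(T)=5\cdot\mathbf 1-f_0+\sum_{b\in\mathcal B}t_b\,b,\qquad t_b\in\{-1,1\}.\tag{2}$$
All these counts lie between 1 and 9. The vector $v$ is orthogonal to $\mathbf 1$ and to $\mathcal B$, so $\langle v,k(T)\rangle=-2^{1-n}$ for every $T\in\mathcal T$.

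The initial gradient is given by $v$ on the payload and equals $\alpha/Q$ on $E$. On the heavy cells it is the constant that makes the total zero.

### 4.3 Exchangeable Datasets

Our other divergence examples share a simpler form. The samples are divided into groups, and each group into cells of equal size. The *regular* splits are all unions that take a prescribed number of cells from each group. Additional splits are allowed if they are unions of cells.

All regular splits contain the same fraction $\pi$ of the samples. Let $\pi_i$ be the fraction of regular splits that contain sample $i$. We call the dataset *exchangeable* if $g^0=v$, where
$$\pi-\pi_i=\omega v_i,\qquad \omega>0,\qquad \|v\|_\infty=1.\tag{3}$$

## 5 Theoretical Analysis

We state and discuss the results here. The proofs are in Appendix B.

**Definition 5.1** (Divergence) Training from $g^0\ne0$ *diverges for $\eta\le\eta_0$* if there are $\kappa\in(0,1]$ and $c>0$ such that, for all $\eta\in(0,\eta_0]$ and all $t\ge0$,
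$$\Pr\Big[\|g^{t'}\|_\infty\ge\tfrac14(1+\kappa\eta)^{t'}\|g^0\|_\infty\ \text{ for all }t'\le t\Big]\ge(1-\varepsilon)^{t+1},\tag{4}$$
where $\varepsilon=\min(e^{-c/\eta},\kappa\eta/4)$.

Growth therefore occurs with high probability over any horizon much shorter than $e^{c/\eta}$. In expectation it continues forever, because (4) implies
$$\mathbb E\|g^t\|^2\ge\tfrac1{32}(1+\kappa\eta)^t\|g^0\|_\infty^2\qquad\text{for all }t.\tag{5}$$

**Assumption 5.2** (Weak Learnability) For the current gradient, some split satisfies $|g(S)|+|g(S^c)|\ge2\gamma\|g\|_1$.

This is the assumption of [1] at the root. The best possible edge is $\gamma=\frac12$, where one stump predicts the sign of every gradient. Our first theorem does not use it.

**Theorem 5.3** Consider $B$-bit stochastic rounding without refitting, with arbitrary tie-breaking. There is an absolute constant $C$ such that the following hold.

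1. For every $B\ge2$, training diverges for $\eta\le1/(CB)$ on a dataset with $N\le CB$, and for $\eta\le\frac12$ on a dataset with $N\le CB^3$. Both datasets have exponentially many features, and every possible leaf contains at least $N/101$ samples.
2. If $B\ge(N+1)\log_2N+5$, then on every dataset with $N$ samples the loss never exceeds twice its initial value.

Our examples have growth rate $\kappa=2^{-\Theta(B)}$. This is unavoidable at these sample sizes: by (6) below, one iteration multiplies the loss by at most $1+\eta N/Q^2$.

**Theorem 5.4** Consider $B$-bit stochastic rounding.

1. Suppose Assumption 5.2 holds and $Q\ge8\sqrt{N\ln(4J)}/\gamma$. With or without refitting, the expected decrease of the loss in the current iteration is at least a quarter of the decrease obtained with exact gradients.

Conversely, let $N$ be a sufficiently large multiple of 6 and let $N^3\le J\le2^N$. Put $k=\lfloor\ln J/(3\ln N)\rfloor$, and suppose $Q\le\sqrt{Nk}/20$. Each of the following occurs on some dataset with $N$ samples and at most $J$ features.

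2. Without refitting, and with uniformly random tie-breaking, training diverges for all sufficiently small $\eta$. The bound (4) remains true if we also require Assumption 5.2 with $\gamma=\frac12$ at all iterations $t'\le t$.
3. With refitting, the predictions do not change during the first $t$ iterations, with probability at least $1-te^{-\Omega(\sqrt N)}$. Yet Assumption 5.2 holds with $\gamma=\frac12$.

For constant $\gamma$, the two bounds on $B$ differ by at most $\frac12\log_2\ln N+O(1)$. In particular, no fixed bitwidth guarantees progress, however large the edge is.

Call a rule *symmetric* if $\varphi(x,U)-x$ has the same law as its negative for every $x$.

**Theorem 5.5** Consider any rule, without refitting and with uniformly random tie-breaking. There is a dataset on which training diverges for all sufficiently small $\eta$ if and only if the rule is not symmetric. A rule taking finitely many values is never symmetric. For a symmetric rule, on every dataset,
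$$\mathbb E\|g^t\|^2\le e^{NH^2\eta^2t}\|g^0\|^2.$$

The last factor tends to 1 as $\eta\to0$ with $\eta t$ fixed. Subtractive dithering, $\varphi(x,U)=(\lfloor Qx+U\rfloor-U+\frac12)/Q$, is symmetric. Its decoded values do not lie on a common grid, however, so it gives up purely integer histograms.

## 6 Discussion and Future Work

For stumps, refitting and additional bits play different roles. Refitting prevents the loss from increasing. Guaranteed progress under weak learnability requires about $\frac12\log_2(N\ln J)$ bits in the range of Theorem 5.4, whether or not we refit. Without either safeguard, even a bounded loss requires linearly many bits.

These are worst-case statements with large constants and many features, and they are compatible with the good benchmark results in [1]. It remains open to close the logarithmic gaps, to treat datasets with few features, and to extend the bounds to deeper trees. Theorem 5.5 also leaves room for biased, correlated or feature-dependent quantizers.

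## A Summary of Appendix

Appendix B.1 proves the upper bounds, and B.2 gives a lemma used in all divergence proofs. B.3 analyzes the dataset of linear size. B.4 treats exchangeable datasets, and B.5 and B.6 complete Theorems 5.4 and 5.5. A prime on a time-dependent quantity denotes its value after one iteration. One-step expectations are conditional on the past.

## B Theoretical Analysis

### B.1 Sufficient Numbers of Bits

Let $P$ be the projection of the chosen split, and put $\Gamma=\max_S\|P_Sg\|$ and $Z=\max_S\|P_S\xi\|$. Greedy selection gives $\|Pg\|\ge\Gamma-2Z$. Since $\eta^2\le\eta$,
$$\|g'\|^2\le\|g\|^2-2\eta\langle Pg,Pq\rangle+\eta\|Pq\|^2=\|g\|^2-\eta\big(\|Pg\|^2-\|P\xi\|^2\big).\tag{6}$$
The final bound also holds with refitting, where $\|g\|^2$ decreases by $\eta(2-\eta)\|Pg\|^2$.

**Proof of Theorem 5.3(2)** Write $g=g^\parallel+g^\perp$ relative to the span of $\mathbf 1$ and all $\mathbf 1_S$. Training never changes $g^\perp$.

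Choose a basis of this span from these zero-one vectors, and let it form the columns of $A$. Then $\det(A^\top A)\ge1$ and all singular values of $A$ are at most $N$. The smallest is therefore at least $N^{1-N}$, so some column has inner product at least $N^{1/2-N}\|g^\parallel\|$ with $g$ in absolute value. That column has norm at most $\sqrt N$ and lies in the range of some $P_S$. Hence $\Gamma\ge N^{-N}\|g^\parallel\|$.

The hypothesis gives $Q\ge10N^{N+1}$, so $Z\le\|\xi\|\le N^{-N}\|g\|/10$. If $\|g^\parallel\|\ge0.3\|g\|$, then $\Gamma\ge3Z$, and by (6) the loss does not increase. Otherwise
$$\|g'\|^2\le1.01\|g\|^2\le\tfrac{1.01}{0.91}\|g^\perp\|^2\le2\|g^0\|^2.$$
Induction completes the proof. ∎

**Proof of Theorem 5.4(1)** Cauchy–Schwarz and Assumption 5.2 give $\Gamma^2\ge4\gamma^2\|g\|_1^2/N\ge4\gamma^2Q^2\delta^2/N$. For each of the $2J$ possible leaves $I$, Hoeffding's inequality gives $\Pr[\xi(I)^2/|I|>x]\le2e^{-2x/\delta^2}$. Integrating the union bound yields
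$$\mathbb EZ^2\le\delta^2(1+\ln 4J)\le2\delta^2\ln 4J\le\Gamma^2/100.$$
By (6), the expected decrease of $\|g\|^2$ is at least $\eta\,\mathbb E[\Gamma^2-4\Gamma Z-Z^2]\ge\eta\Gamma^2/2$. With exact gradients the decrease is $\eta(2-\eta)\Gamma^2\le2\eta\Gamma^2$. ∎

### B.2 A Confinement Lemma

**Lemma B.2.1** Consider $r$ adapted real processes, each starting at or below $\frac12$. Let $\lambda>0$ and $\varepsilon_0=2re^{-\lambda/4}\le\rho<1$. Suppose that, as long as all processes have stayed below 1, each process $z$ satisfies:

- (a) if $z\ge\frac12$, then $\mathbb Ee^{\lambda(z'-z)}\le1-\rho$;
- (b) if $z<\frac12$, then $\mathbb Ee^{\lambda(z'-1)}\le2e^{-\lambda/4}$.

Then all processes stay below 1 through time $t$ with probability at least $(1-\varepsilon_0)^{t+1}$.

**Proof of Lemma B.2.1** Let $\Psi=\sum_ze^{\lambda(z-1)}$. Before any process reaches 1, we have $\mathbb E\Psi'\le(1-\rho)\Psi+\varepsilon_0$, and hence $\mathbb E(1-\Psi')\ge(1-\varepsilon_0)(1-\Psi)$.

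Let $M_t=(1-\Psi_t)_+$ if no process has reached 1 by time $t$, and $M_t=0$ otherwise. If $M_t>0$, then $M_{t+1}\ge1-\Psi_{t+1}$, because a process reaching 1 forces $\Psi\ge1$. Thus $\mathbb EM_t\ge(1-\varepsilon_0)^tM_0\ge(1-\varepsilon_0)^{t+1}$. Finally, $M_t$ is at most the indicator of the desired event. ∎

### B.3 Proof of Theorem 5.3(1)

We show that the dataset of Section 4.2 diverges for $\eta\le\min(\frac12,\frac{\Lambda}{Ln})$. For fixed $L$ it has $N=O(\Lambda(n+\Lambda^2))$ samples, and $N\le101F$. The two choices of $\Lambda$ therefore give the theorem.

Below, implied constants are absolute and independent of $L$. A term $o(1)$ tends to zero as $L\to\infty$, uniformly in everything else. Put $s=m/N=\Theta(1/(L\Lambda))$ and $\kappa=8^{-n}$. Note that $s\ge1/(101n^3)$, and that every split has $\pi_S=\alpha+O(s)$.

**The region.** For a one-sample payload, let $a$ be its gradient minus $\bar g$. For the ladder, let $X$ be the vector of class means of $g-\bar g\mathbf 1$, and let $a=\langle v,X\rangle/\|v\|^2$. Initially $a=1$. Write $d,\pi,W$ for the quantities (1) of the chosen split. Then
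$$a'-a=\eta d\omega,\tag{7}$$
where $\omega=\pi$ for one sample and $\omega=2^{1-n}/(500\|v\|^2)=\Theta(2^{-n})$ for the ladder. Define
$$\sigma=a/Q,\qquad h=\alpha(1-\alpha)m\sigma,\qquad Y_c=g(C_c)-\alpha\sum_{j=1}^{100}g(C_j).$$
We apply Lemma B.2.1 to the following $r=O(m)$ ratios.

| Name | Ratio $z$ |
|---|---|
| growth | $(1+\kappa\eta)^t/(2a)$ |
| mean | $\pm\bar g/(0.1s\sigma)$ |
| free sample | $\pm(g_i-\bar g-\alpha\sigma)/(0.1\alpha\sigma)$, for $i\in E$ |
| heavy cell | $-Y_c/(0.8h)$ |
| class (ladder only) | $(g_i-g_j)/(6\sigma)$, for $i,j$ in one class |
| rung (ladder only) | $\pm\langle b,X\rangle/(120\sigma)$, for $b\in\mathcal B$ |

The first starts at $\frac12$ and the others at zero. Assume from now on that $a>0$ and all ratios are below 1.

For the ladder, put $w_j=\langle f_j,X\rangle/2$. The rung bounds give $|2w_j-w_{j+1}|<60\sigma$, so downward induction gives $|w_j-2^{j-n}w_n|\le60\sigma$. They also give $|X_{j,+}+X_{j,-}|<120\sigma$. Thus $X=w_nv+O(\sigma)$ entrywise, and $a=w_n+O(\sigma)$ because $\|v\|_1\le4$. By the class and mean bounds, each payload gradient is within $O(\sigma)$ of the corresponding entry of $av$. Since $Q>n\ge L$, the largest payload magnitude is $(1+o(1))a$. Also $g(V)=O(n\sigma)$. These last two facts hold for the one-sample payload too, since there $Q\le n$.

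The free gradients lie in $(0,0.02\sigma)$. Since $\sum_cY_c=0$, we have $-0.8h<Y_c<80h$. The heavy cells have total gradient $N\bar g-g(E)-g(V)=O(m\sigma)$. The gradient is constant on each of them, so its entries there are $O(s\sigma)$. Consequently
$$\|g\|_\infty=(1+o(1))a,\qquad\delta=(1+o(1))\sigma.$$
For every rounding outcome, $q(V)$ and all $q(T)$ are $O(n\sigma)$. For the ladder this uses $\langle v,\mathbf 1\rangle=0$ and $|a\langle v,k(T)\rangle|=2^{1-n}Q\sigma\le\sigma$.

**The chosen split.** Let $G$ be the event that $|\xi(E)|$ and all $|\xi(C_c)|$ are at most $m\sigma/L$. Each of these sums has variance at most $\delta\sum|g_i|=O(m\sigma^2)$. Bernstein's inequality gives $\Pr(G^c)\le e^{-\Omega(m/L^2)}$.

On $G$ we have $\bar\xi=o(s\sigma)$. Moreover, uniformly over $S=E'\cup C_c\cup T$,
$$W_S=\big[q(E')-\alpha q(E)\big]+Y_c+o(h).$$
On $E$, the values $q_i$ are $0$ or $\delta$. The bracket therefore has minimum $-\alpha q(E)\ge-0.012h$ and maximum $(1-\alpha)q(E)\in[0.89h,1.11h]$. Since $\max_cY_c\ge0$,
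$$\min_SW_S\ge-0.82h,\qquad\max_SW_S\ge0.88h.$$
The denominators of the scores agree up to a factor $1+o(1)$. Hence the chosen split has $W=\max_SW_S-o(h)$, and its heavy cell satisfies $Y_c\ge-o(h)$ and $W\le Y_c+1.12h$. Furthermore,
$$d=(1+o(1))d_*,\qquad d_*=\frac{(1-\alpha)g(E)+\max_cY_c}{N\alpha(1-\alpha)}\in[0.89s\sigma,\,82s\sigma],\tag{8}$$
where $d_*$ does not depend on the rounding. By (7), on $G$,
$$(1+4\kappa\eta)a\le a'\le(1+o(1))a.\tag{9}$$

Let $\tau=\bar q+d(1-2\pi)/2$ be the midpoint of the two leaf means. Since $|\bar q|\le(0.1+o(1))s\sigma$, equation (8) gives $0<\tau=O(s\sigma)<\delta$.

Fit $q$ on any candidate split $S$ using these same two leaf means. The squared error is a constant minus $2d\sum_{i\in S}(q_i-\tau)$. The chosen split minimizes the squared error even when the leaf values are optimized, so it maximizes $\sum_{i\in S}(q_i-\tau)$. By the product form of the splits, on $G$,
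$$E'=\{i\in E:q_i=\delta\},\qquad T\text{ maximizes }\sum_{i\in T}(q_i-\tau)\text{ over }\mathcal T.\tag{10}$$

**The ratios on $G$.** Put $D=(z'-z)/\eta$. We check that $z<\frac12$ always gives $z'\le\frac34$. We also check that $z\ge\frac12$ gives $D\le-\kappa$, except for the free samples, where we bound an expectation. By (9), the change of the denominator reduces every positive ratio.

*Growth.* By (9), $z'\le z(1-2\kappa\eta)$. Both claims follow.

*Mean.* We have $\bar g'=(1-\eta)\bar g+o(\eta s\sigma)$. Both claims follow.

*Heavy cells.* We have $Y_c'-Y_c=-\eta dF(\mathbf 1_{c\text{ chosen}}-\alpha)$. For an unchosen cell, $Y_c$ increases by $\Theta(\eta h)$. For the chosen cell, $z\le o(1)$, and since $\eta\le\frac12$,
$$Y_c'=Y_c-(1+o(1))\eta W\ge(1-\eta)Y_c-1.13\eta h\ge-0.57h.$$
Thus $z'<\frac34$ for that cell, and both claims hold.

*Classes.* The ratio changes by $o(1)$. If $z\ge\frac12$, then $g_i-g_j>2\delta$, so $q_i>q_j$. By (10), $j\in T$ implies $i\in T$, since otherwise we could exchange them. The numerator therefore does not increase, and (9) gives $D\le-\kappa$.

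*Rungs.* Again the ratio changes by $o(1)$. Suppose $\langle b,X\rangle\ge60\sigma$; the other sign is handled in the same way. Each payload value $q_i-\tau$ is within $9\sigma$ of its class entry in $X$. If $t_b=-1$, changing it to $+1$ adds or removes at most 12 samples in total. This increases the objective in (10) by at least $120\sigma-108\sigma>0$. Hence $t_b=1$.

For $b=2f_j-f_{j+1}$ we have $\langle b,b\rangle=10$. At most two other terms of (2) are not orthogonal to $b$, and each contributes at least $-4$. For $b=e_{j,+}+e_{j,-}$ we have $\langle b,b\rangle=2$, and $b$ is orthogonal to all other terms except $5\cdot\mathbf 1$. In both cases $\langle b,k(T)-5\cdot\mathbf 1\rangle\ge2$. As $\pi=\frac5{500}+o(1)$,
$$\langle b,X'-X\rangle=-\eta d\,\big\langle b,\tfrac1{500}k(T)-\pi\mathbf 1\big\rangle\le-\eta d/500.$$
Thus $D\le-\Omega(s)\le-\kappa$.

*Free samples.* By (1), (7) and (10),
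$$D=\mp\frac{d\,(\mathbf 1_{q_i=\delta}-\pi+\alpha\omega/Q)}{0.1\alpha\sigma'}-\frac{zd\omega}{Q\sigma'}.$$
In particular $|D|=O(s)$, which proves the first claim. If $z\ge\frac12$, then $\pm(\Pr[q_i=\delta]-\alpha)\ge0.05\alpha-o(1)$, whereas $\alpha\omega/Q\le0.01\alpha+o(1)$. By (8), $\mathbb E[D\mathbf 1_G]\le-(0.4-o(1))d_*/\sigma\le-0.3s$. Since $\Lambda s=o(1)$,
$$\mathbb E[e^{\Lambda D}\mathbf 1_G]\le1-0.3\Lambda s+O(\Lambda^2s^2)\le1-\kappa/2.$$
The same final bound holds for every other ratio with $z\ge\frac12$, because there $D\le-\kappa$.

**Conclusion.** For every rounding outcome, both leaf means have magnitude at most $(1+o(1))\sigma$. Hence $|d|\le3\sigma$ and $|a'-a|\le0.04\eta a$. In particular $a'>0$, and all ratios satisfy $|D|=O(1/s)$. It follows that
$$\mathbb E[e^{\Lambda D}\mathbf 1_{G^c}]\le\exp\big(-\Omega(L^2(n+\Lambda^2))+O(L\Lambda^2)\big)\le\kappa^2.$$
Conditions (a) and (b) of Lemma B.2.1 now hold with $\lambda=\Lambda/\eta$ and $\rho=\kappa/4$. We have $\lambda\ge\max(Ln,1/\eta)$, and $r$ is polynomial in $n$. Therefore
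$$\varepsilon_0\le e^{-\lambda/5}\le\min\big(e^{-1/(5\eta)},\kappa\eta/4\big).$$
While all ratios are below 1, $\|g^t\|_\infty\ge a/2\ge\frac14(1+\kappa\eta)^t$. Since $\|g^0\|_\infty=1$, this proves (4). ∎

### B.4 Divergence on Exchangeable Datasets

**Lemma B.4.1** There is an absolute constant $c_0>0$ with the following property. Consider any rule on an exchangeable dataset, without refitting and with uniformly random tie-breaking. Let $0<\theta\le\frac16$, $d_0>0$ and $\beta\le c_0\theta d_0\omega/(HN)$.

Suppose that for every $g$ that is constant on cells and satisfies $\|g-v\|_\infty\le3\theta$, with probability at least $1-\beta$ all score-maximizing splits are regular and have $d_S\ge d_0$.

Then training diverges for all sufficiently small $\eta$. In (4) we may also require each $g^{t'}$, after positive rescaling, to be within $3\theta$ of $v$ in every coordinate.

**Proof of Lemma B.4.1** The gradient stays constant on cells. By (3), $v$ is constant on groups and sums to zero. Put $a(g)=\langle v,g\rangle/\|v\|^2$ and $\kappa=\min(1,d_0\omega/16)$. We use the growth ratio $(1+\kappa\eta)^t/(2a)$ and the ratios $\ell(g)/(\theta a)$, where $\ell$ ranges over the linear forms
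$$\pm\bar g,\qquad\pm(\bar g_I-\bar g-a(g)v_I),\qquad g_i-g_j.$$
Here $I$ is a group, $\bar g_I$ is its mean gradient, and $i,j$ lie in one group. If all ratios are below 1, then $\|g/a-v\|_\infty<3\theta$.

By scale invariance, take $a=1$ for the one-step calculation. Let $f=P_Sq$ for the chosen split. Then $\|f\|_\infty\le2H$, and $a(f)$ and all $\ell(f)$ are $O(HN)$. For a regular split, (3) gives $a(f)=-d_S\omega$. Hence $\mathbb Ea(-f)\ge d_0\omega/2$ if $c_0$ is small.

We claim that
$$\ell(g)>0\quad\Longrightarrow\quad\mathbb E\ell(-f)\le O(HN\beta)\le\theta d_0\omega/8.\tag{11}$$
For the first form, $\mathbb E\bar f=\bar g$ by unbiasedness. The second form vanishes on $f$ whenever the split is regular, by (3).

For the third form, let $i$ and $j$ lie in cells $C_i$ and $C_j$, with $g_i>g_j$. Let $W^*$ be the maximum of $W_S$ over regular splits. For a uniformly chosen regular maximizer $S$, put $\nu=\Pr[i\in S]-\Pr[j\in S]$, a function of $q$. Up to an error $O(H\beta)$,
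$$\mathbb E(f_i-f_j)=\frac{\mathbb E[W^*_+\nu]}{N\pi(1-\pi)}.$$

Vary $q(C_i)$ with all other cell sums fixed. A maximizer takes the cells with the largest sums in each group. Thus $\nu$ is a nondecreasing step function, and $W^*$ is continuous. Consider an interval on which $C_i$ ties with no other cell of its group. If $\nu>0$ there, then $C_i$ is selected and $W^*$ has slope $1-\pi$. If $\nu<0$, then $C_i$ is not selected and the slope is $-\pi$. It follows that $W^*_+\nu$ is nondecreasing in $q(C_i)$.

Now lower the gradient on $C_i$ to $g_j$, keeping the quantizer's scale and random variables fixed. Since the rule is monotone, $W^*_+\nu$ cannot increase. The two cells are now exchangeable, so the resulting expectation is zero. The original expectation was therefore nonnegative, which proves (11).

For the rest of the proof, constants may depend on the dataset and the rule. The increments are
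$$z'-z=\eta\big(\ell(-f)/\theta-z\,a(-f)\big)+O(\eta^2),$$
or $z'-z=\eta z(\kappa-a(-f))+O(\eta^2)$ for the growth ratio. Hence there are $0<\mu\le b$ such that, for all small $\eta$, we have $|z'-z|\le b\eta$, and $\mathbb E(z'-z)\le-\mu\eta$ whenever $z\ge\frac12$.

Take $\lambda=\mu/(2b^2\eta)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives condition (a) of Lemma B.2.1 with $\rho=\mu^2/(4b^2)$. Condition (b) holds once $b\eta\le\frac14$. Finally, $\varepsilon_0=e^{-\Omega(1/\eta)}$ and $\|g\|_\infty\ge a/2$, so (4) follows. ∎

### B.5 Proof of Theorem 5.4(2) and (3)

Let $u=\lfloor\sqrt{Nk}/(20Q)\rfloor$ and $R=uQ$, so that $\sqrt{Nk}/40\le R\le\sqrt{Nk}/20$. Since $J\le2^N$, we have $k=o(R)$ and $R=o(N)$ as $N\to\infty$.

**Without refitting.** Write $N=3m$. Take three groups with singleton cells: one isolated sample, a set $A_+$ of size $2m+u$, and a set $A_-$ of size $m-u-1$. A regular split consists of $2k$ samples from $A_+$ and $k$ from $A_-$. Add the split $A_-$. There are at most $N^{3k}\le J$ splits.

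Equation (3) holds with $\omega=\pi=k/m$, and the values of $v$ on the three groups are
$$1,\qquad\frac{u}{2m+u},\qquad-\frac{u+1}{m-u-1}.$$
Take $\theta=N^{-3}$. If $\|g-v\|_\infty\le3\theta$, then $g_i=(1+o(1))v_i$ for all $i$. The split $A_-$ separates the signs, so Assumption 5.2 holds with $\gamma=\frac12$.

Samples in $A_+$ round to $0$ or $\delta$, and samples in $A_-$ round to $0$ or $-\delta$. The expected numbers of nonzero values are $(1+o(1))R$ and at most $(2+o(1))R$. By Chernoff's bound, with probability $1-e^{-\Omega(R)}$ the first number lies in $[R/2,2R]$ and the second is at most $4R$.

On this event $\|q\|_1\le7R\delta$, so $\pi q([N])=o(k\delta)$. Among regular splits,
$$\max_SW_S=(2+o(1))k\delta,\qquad\min_SW_S\ge-(1+o(1))k\delta.$$
The best regular score is $(\frac43+o(1))k\delta^2$. The additional split has score at most $(7R\delta)^2/(N/5)<0.62k\delta^2$. Thus every maximizer is regular and has $d_S=(\frac23+o(1))\delta\ge1/(2Q)$.

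The failure probability is $e^{-\Omega(\sqrt N)}$, while Lemma B.4.1 requires only an inverse polynomial in $N$. The lemma proves part 2.

**With refitting.** Write $N=2m+2$. Two samples have gradients $1$ and $-1$. Two groups of size $m$ have gradients $u/m$ and $-u/m$. Use all splits consisting of $k$ samples from each group, and one additional split containing all positive samples. There are at most $J$ splits, and the last one gives $\gamma=\frac12$. All the others satisfy $P_Sg=0$.

With probability $1-e^{-\Omega(R)}$, each group has between $R/2$ and $2R$ nonzero rounded values. Then $\|q\|_1\le6R\delta$, and the additional split has score at most $(6R\delta)^2/(N/4)\le0.36k\delta^2$. A split containing $k$ values $\delta$ and $k$ zeros has score $(\frac12+o(1))k\delta^2$. So the additional split is not chosen, and the refitted update is zero. A union bound over the iterations proves part 3. ∎

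### B.6 Proof of Theorem 5.5

**Symmetric rules.** The vector $g-\xi=2g-q$ has the same law as $q$. For the projection $P$ chosen from $q$,
$$\mathbb E\|P(2g-q)\|^2\le\mathbb E\max_S\|P_S(2g-q)\|^2=\mathbb E\|Pq\|^2.$$
Expanding the left side gives $\mathbb E\langle g,Pq\rangle\ge\mathbb E\|Pg\|^2\ge0$. Since $\|q\|^2\le NH^2\|g\|^2$, we obtain $\mathbb E\|g'\|^2\le(1+NH^2\eta^2)\|g\|^2$. This proves the stated bound, which is incompatible with (5) for small $\eta$.

**Finitely many values.** If a finitely supported law is symmetric about $x$, then $x$ is the midpoint of its extreme values. A rule with finitely many values can therefore have symmetric error at only finitely many $x$.

**Asymmetric rules.** Monotonicity and unbiasedness give
$$\mathbb E|\varphi(x,U)-\varphi(\tilde x,U)|=|x-\tilde x|.\tag{12}$$
The set of inputs with symmetric error is thus closed. We may choose a rational $x$ with $0<|x|<1$ whose error is asymmetric. Let $\psi$ be the quantile function of that error, and put
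$$T_+(\alpha)=\int_{1-\alpha}^1\psi,\qquad T_-(\alpha)=-\int_0^\alpha\psi.$$
Since the error has mean zero, both functions are nonnegative and $T_+(\alpha)=T_-(1-\alpha)$. They are not identical, because that would imply $\psi(1-\alpha)=-\psi(\alpha)$ almost everywhere. By continuity, $T_+(\alpha_1)>T_-(\alpha_1)$ for some rational $\alpha_1\in(0,1)$.

For a small rational $\epsilon>0$, put $\alpha_2=\alpha_1+\epsilon\operatorname{sign}(x)$, and choose $K$ so that $\alpha_2K$ is an integer. Take two groups. The first, $I_1$, has $m$ singleton cells, and a split takes $\alpha_1m$ of them. The second, $I_2$, has $K$ cells of size $|x|m/K$, and a split takes $\alpha_2K$ of them. We let $m$ grow through values that make these numbers integers.

Here $\pi=(\alpha_1+|x|\alpha_2)/(1+|x|)$. Equation (3) holds with $\omega=\epsilon/(1+|x|)$, where $v=x$ on $I_1$ and $v=-\operatorname{sign}(x)$ on $I_2$.

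Suppose $\|g-v\|_\infty\le3\theta\le\frac12$, and put $M=\|g\|_\infty$. Then $|g_i/M-v_i|\le12\theta$. For every split,
$$W_S=\sum_{j=1}^2\big[q(S\cap I_j)-\alpha_jq(I_j)\big]+O(H\epsilon m).$$
For fixed $\theta$ and $\epsilon$, the following hold with probability $1-e^{-\Omega(m)}$, uniformly in $g$.

- The bracket for $I_2$ is $O(\theta m)$ for every split, by Hoeffding's inequality on the $K$ cells.
- We have $\sum_{i\in I_1}|q_i/M-\varphi(x,U_i)|\le13\theta m$, by (12) and Hoeffding's inequality.
- With $\varphi(x,U_i)$ in place of $q_i$, the maximum and minimum of the bracket for $I_1$ are within $\theta m$ of $mT_+(\alpha_1)$ and $-mT_-(\alpha_1)$. Indeed, they are attained by the largest and smallest $\alpha_1m$ values. Their expectations, divided by $m$, converge by the Glivenko–Cantelli theorem, and they concentrate by the bounded differences inequality.

Consequently
$$\max_SW_S=Mm\big(T_+(\alpha_1)+O(\theta+H\epsilon)\big),\qquad\min_SW_S=-Mm\big(T_-(\alpha_1)+O(\theta+H\epsilon)\big).$$
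Fix $\theta$ and $\epsilon$ small enough. All splits have the same size, so every maximizer of the score then has $d_S\ge d_0$, for some $d_0>0$ independent of $m$. For large $m$, the failure probability is small enough for Lemma B.4.1, which gives divergence. ∎
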